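# Composite likelihood estimation of sparse Gaussian graphical models with symmetry from a bounded number of observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gao and Massam (2012) showed that SCAD-penalized composite likelihood has the oracle property in a coloured Gaussian graphical model of fixed dimension as the sample size $n$ tends to infinity. We prove an oracle property in which $n$ may stay bounded and the dimension is unrestricted. Besides its colour classes, the concentration matrix may have arbitrary unknown entries on the diagonal and on a given graph of bounded degree. If each coloured entry has an endpoint with at most $d$ neighbours in that graph, and the classes are large in a spectral sense, then $d+1$ observations suffice. In particular, one observation suffices when only the diagonal is unrestricted. The required signal strength and the variance have the optimal order, and the estimator is computed by logarithmically many convex programs. The threshold is sharp: for each $d\ge1$ there are models in which no estimator has this property when $n\le d$.

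## 1. INTRODUCTION

A Gaussian graphical model describes a normal vector in $\mathbb R^p$ through its concentration matrix $\theta=\Sigma^{-1}$. Two coordinates are conditionally independent given the others exactly when the corresponding entry of $\theta$ vanishes. An estimator has the oracle property if it finds these zeros with probability tending to one and estimates the other parameters with the normal limit it would have if the zeros were known (Fan and Li (2001)).

Højsgaard and Lauritzen (2008) introduced RCON models, in which entries of $\theta$ with the same colour are equal. Gao and Massam (2012, Theorems 1 and 2) established the oracle property of penalized composite likelihood in these models for fixed $p$. The method was developed for clustered networks by Gao and Massam (2015) and for unknown colourings by Li, Sun and Wang (2020). For uncoloured models of growing dimension, see Lam and Fan (2009) and Loh and Wainwright (2017). In a covariate-dependent model, Wang and Gao (2025) proved sign consistency of penalized composite likelihood under an incoherence condition, with the vertex parameters known. To our knowledge, all the selection and oracle results in this literature require $n\to\infty$.

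A large colour class, however, is replicated within a single observation. Such replication is exploited by Verzelen (2010) for stationary Gaussian fields, by Dagan et al. (2021) for Ising models, and by Deb (2025) in limit theorems for pseudolikelihood. A difficulty arises when only part of $\theta$ is symmetric. If each vertex has its own conditional variance and $n$ is bounded, these variances cannot be estimated consistently, and fitting them biases the other estimates. This is the incidental parameter problem of Neyman and Scott (1948). We show that it makes the estimator of Gao and Massam inconsistent for every fixed $n$.

In this article we remove the unrestricted entries exactly, by conditioning within each component of the composite likelihood. Conditioning away nuisance parameters is classical (Andersen (1970)), and Yang, Ning and Liu (2018) used it in semiparametric graphical models with $n\to\infty$. The spherical symmetry of nodewise residuals underlies the tests of Lin et al. (2023). For $n=1$, our construction rests on the known fact that the signs of a Gaussian field, given its absolute values, form an Ising model (Lupu and Werner (2016)). Our contributions are the oracle theorem for the resulting estimator, valid for bounded and unbounded $n$ alike, and the exact number of observations that such a theorem needs.

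Sections 2.1 and 2.2 construct the estimator, and Section 2.3 proves the oracle property. Section 3 gives the lower bounds, and Section 4 applies the results to lattices and clustered networks. Three technical lemmas are proved in the Appendix.

## 2. METHOD

### 2.1 Composite likelihood

A composite log-likelihood is a weighted sum of marginal or conditional log-likelihoods (Besag (1975), Lindsay (1988)). The weight of a conditional component may depend on the conditioning variables without biasing the score.

Some of our components are von Mises–Fisher likelihoods. Let $x$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^k$, and put $\varphi_k(\kappa)=\log E e^{\kappa x}$. Thus $\varphi_1=\log\cosh$. If $\zeta_1<\zeta_2<\cdots$ are the positive zeros of the Bessel function $J_{k/2-1}$, then
$$
\varphi_k(\kappa)=\sum_{i\ge1}\log(1+\kappa^2/\zeta_i^2),\qquad \sum_{i\ge1}\zeta_i^{-2}=\frac1{2k},\qquad \zeta_1\ge \frac k4. \tag{1}
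$$
The first identity is the product formula for Bessel functions (Watson (1944), §15.41). The second follows by comparing coefficients of $\kappa^2$. The last bound follows from $\zeta_1^2\ge2k$ when $k\le4$, and from $\zeta_1>k/2-1$ (Watson (1944), §15.3) when $k>4$.

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable or of the length of a random vector.

### 2.2 Estimation of RCON model with nuisance entries

Let $X$ be an $n\times p$ matrix with independent $N_p(0,\theta^{-1})$ rows. An unknown mean can be removed by taking $n-1$ orthonormal contrasts of the rows. Put $U=X/\sqrt n$, with columns $U_j$.

There are $L$ disjoint colour classes, each consisting either of vertices or of edges. The generator $T_a$ of class $a$ is its diagonal indicator matrix or its adjacency matrix. A vertex belonging to no class is called *free*. We are also given a *nuisance graph* $G_0$, whose edges belong to no class. The model is
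$$
\theta=\Gamma+\sum_{a=1}^L\theta_aT_a, \tag{2}
$$
where $\Gamma$ is an unknown symmetric matrix supported on the edges of $G_0$ and the diagonal positions of the free vertices. Every RCON model has this form, and classes that are too small to estimate may be moved into $\Gamma$.

Let $d_j$ be the degree of $j$ in $G_0$, and define
$$
d=\max\{\min(d_i,d_j):(T_a)_{ij}=1\text{ for some }a\},\qquad r=\min_a\frac{\|T_a\|_F^2}{\|T_a\|^2},\qquad \nu=nr.
$$
The number $\nu$ will play the role of the sample size. The ratio defining $r$ is always at least one. For a vertex class it is the number of vertices, and for an edge class of bounded degree it has the order of the number of edges.

We standardize by setting $A_a=T_a/\|T_a\|_F$ and $\beta_a=\|T_a\|_F\,\theta_a$. For $b\in\mathbb R^L$, let $A(b)=\sum_ab_aA_a$, let $A^\circ(b)$ be its off-diagonal part, and set
$$
v_j(b)=UA^\circ(b)e_j,\qquad Y_j(b)=\big(A(b)_{jj},\,v_j(b)\big)\in\mathbb R\times\mathbb R^n .
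$$

We use the vertices in $J=\{j:d_j<n\}$. For $j\in J$, let $Z_j$ consist of the columns of $U$ indexed by the $G_0$-neighbours of $j$. Let $P_j$ be the projection onto the orthogonal complement of these columns, which has dimension $k_j=n-d_j$ almost surely. Given the other columns $U_{-j}$, the vectors $P_jU_j$ and $(I-P_j)U_j$ are independent. Since $P_jZ_j=0$, the density of $P_jU_j$ on the range of $P_j$ is proportional to
$$
\exp\{-n(\theta_{jj}|u|^2/2+\langle u,v_j(\beta)\rangle)\}. \tag{3}
$$
This density does not involve the edges of $G_0$. If $j$ is free, conditioning further on $|P_jU_j|$ removes $\theta_{jj}$ as well.

Accordingly, for $Y=(\vartheta,v)$ define
$$
h_j(Y)=w_j\times
\begin{cases}
\langle P_jU_j,v\rangle+n^{-1}\varphi_{k_j}\big(n|P_jU_j|\,|P_jv|\big),& j\text{ free},\\[1mm]
\langle P_jU_j,v\rangle+\frac12\big\{\vartheta|P_jU_j|^2+|P_jv|^2/\vartheta-(k_j/n)\log\vartheta\big\},&\text{otherwise}.
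\end{cases}
$$
Here $w_j=\exp(1-1/g_j)$ and $g_j=\det(Z_j^TZ_j)$, with $g_j=1$ if $d_j=0$. The weight suppresses vertices whose nuisance neighbours are nearly collinear.

The negative composite log-likelihood divided by $n$, and its penalized version, are
$$
\ell(\beta)=\sum_{j\in J}h_j(Y_j(\beta)),\qquad Q(\beta)=\ell(\beta)+\sum_{a\text{ edge class}}p_\lambda(|\beta_a|).
$$
Their domain is the set where all vertex parameters are positive. The function $p_\lambda$ is the SCAD penalty with the usual constant $3.7$. We use only that $0\le p'_\lambda\le\lambda$, that $p_\lambda'=\lambda$ on $[0,\lambda]$, and that $p'_\lambda=0$ on $[3.7\lambda,\infty)$.

Each $h_j$ is a weighted negative log-likelihood of an exponential family in its natural parameter. Hence $\ell$ is convex. If $G_0$ is empty and no vertex is free, then $n\ell$ is exactly the criterion of Gao and Massam (2012). If $G_0$ is empty, all vertices are free and $n=1$, then up to a constant
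$$
\ell(\beta)=\sum_{j=1}^p\log\Big\{1+\exp\Big(2X_j\sum_{i\ne j}\theta_{ij}X_i\Big)\Big\}. \tag{4}
$$

For computation we iterate the local linear approximation of Zou and Li (2008). Starting with all edge parameters equal to zero, let
$$
\beta^{(l+1)}\in\arg\min_\beta\Big\{\ell(\beta)+\sum_{a\text{ edge class}}p'_\lambda(|\beta^{(l)}_a|)\,|\beta_a|\Big\}. \tag{5}
$$

### 2.3 Asymptotic properties

Consider any sequence of models (2). The quantities $n$ and $p$, the classes, $G_0$ and $\theta$ may all vary along it, and $n$ need not grow. Let $\beta_0$ be the true parameter. Let $z$ consist of the vertex classes and the nonzero edge classes, and put
$$
s=\max(|z|,1),\qquad t=\log(eL\nu).
$$

Fix $K\ge2$ and $\Delta\ge0$. All positive constants below depend only on $K$ and $\Delta$, and $c,C$ may change from line to line. For sufficiently large constants $\gamma,C_0,C_1$, we assume the following.

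- **(C1)** The eigenvalues of $\theta$ lie in $[1/K,K]$, and $\max_jd_j\le\Delta$.
- **(C2)** $n\ge d+1$.
- **(C3)** $s\,t^\gamma/\sqrt\nu\to0$.
- **(C4)** $\sqrt n\lambda\to\infty$, $\sqrt n\lambda\ge C_0\sqrt{\log L}$, and $|\beta_{0a}|\ge C_1\lambda$ for every nonzero edge class.

Neither $p$ nor the number of unknown entries of $\Gamma$ appears in these conditions, and no incoherence is assumed. When $L\to\infty$, (C4) allows a class $E$ with $|\theta_E|$ of order $\{\log L/(n|E|)\}^{1/2}$. Note that (C3) implies $t\to\infty$. Inequalities below are asserted sufficiently far along the sequence.

Define the score, the sensitivity matrix and the variability matrix by
$$
S=\nabla\ell(\beta_0),\qquad H=E\nabla^2\ell(\beta_0),\qquad V=n\operatorname{var}(S).
$$
The following lemmas hold under (C1)–(C3).

**Lemma 1.** *We have $ES=0$, and the eigenvalues of $H$ and $V$ lie in $[c,C]$.*

**Lemma 2.** *Let $b$ be a nonrandom unit vector with at most $s+1$ nonzero coordinates. Then $\|\sqrt n\,b^TS\|_q\le C\sqrt q$ for $2\le q\le4t$. Moreover, $\sqrt n\,b^TS/(b^TVb)^{1/2}\to N(0,1)$ in distribution.*

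**Lemma 3.** *Let $\mathcal B$ be a nonrandom set of at most $L+1$ unit vectors, and let $\rho=st^2/\sqrt n$. There are a constant $c_1\in(0,1]$ and a nonrandom sequence $\varepsilon\to0$ such that the following hold with probability tending to one.*

*(a) For all $b$, and all $\beta$ with $|\beta-\beta_0|_1\le\rho$,*
$$
b^T\nabla^2\ell(\beta)b\ge4c_1|b|^2-(\varepsilon/s)|b|_1^2 .
$$

*(b) For all $b\in\mathcal B$, and all $\delta$ supported on $z$ with $|\delta|\le t\sqrt{s/n}$,*
$$
|b^T\{\nabla\ell(\beta_0+\delta)-S-H\delta\}|\le\varepsilon/\sqrt n .
$$

**Theorem 1.** *Assume (C1)–(C4). With probability tending to one, $\ell$ has a unique minimizer $\hat\beta$ among vectors supported on $z$, and $\hat\beta$ is a local minimizer of $Q$ with $\operatorname{sign}\hat\beta=\operatorname{sign}\beta_0$. Moreover,*
$$
|\hat\beta-\beta_0|=O_p\big(\sqrt{s/n}\big),\qquad |\hat\beta-\beta_0|_\infty=O_p\big(\sqrt{\log(2L)/n}\big).
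$$
*If also $\sqrt n\lambda\le t$, then with probability tending to one the iterates (5) exist and $\beta^{(l)}=\hat\beta$ for all $l\ge C\log(2s)$.*

*Proof.* Regard vectors indexed by $z$ as elements of $\mathbb R^L$, and set
$$
b_a=H_{zz}^{-1}e_a\quad(a\in z),\qquad b_a=e_a-H_{zz}^{-1}H_{za}\quad(a\notin z).
$$
These vectors have at most $s+1$ nonzero coordinates, and their norms are bounded by Lemma 1. Put their normalizations in $\mathcal B$, and let $\alpha=c_1/4$.

We apply Lemma 2, Markov's inequality and a union bound twice. First take $q=4t$. Then take $q=2\min(t,n\lambda^2/C_0^2)$, which tends to infinity and is at least $2\log L$. For large $C_0$ this gives, with probability tending to one,
$$
|S|_\infty\le C\sqrt{t/n},\qquad \max_a|b_a^TS|\le C\lambda/C_0\le\alpha\lambda/2. \tag{6}
$$
We work on the event where (6) and the conclusions of Lemma 3 hold.

*The restricted minimizer.* For $\delta$ supported on $z$ with $|\delta|\le t\sqrt{s/n}$, Lemma 3(a) gives
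$$
\ell(\beta_0+\delta)-\ell(\beta_0)\ge c_1|\delta|^2-|S_z|\,|\delta|.
$$
By (6), the right side is positive on the boundary of this ball. The restriction of $\ell$ is convex, and it is strictly convex on the ball. It therefore has a unique minimizer $\hat\beta$, which lies inside the ball and satisfies $|\hat\beta-\beta_0|\le|S_z|/c_1$. (If $z$ is empty, $\hat\beta=0$.) Since $E|S_z|^2\le Cs/n$, the first rate follows.

The gradient $\nabla\ell(\hat\beta)$ vanishes on $z$. Thus Lemma 3(b) yields, uniformly in $a$,
$$
\hat\beta_a-\beta_{0a}=-b_a^TS+o(n^{-1/2})\ \ (a\in z),\qquad \partial_a\ell(\hat\beta)=b_a^TS+o(n^{-1/2})\ \ (a\notin z). \tag{7}
$$
Lemma 2 with $q=2+\log L$ now gives the second rate. Also, by (6) and (7),
$$
|\hat\beta-\beta_0|_\infty\le\alpha\lambda,\qquad|\nabla\ell(\hat\beta)|_\infty\le\alpha\lambda. \tag{8}
$$

Take $C_1\ge5+1/\alpha$. Then the signs are correct, and $|\hat\beta_a|\ge4\lambda+\lambda/\alpha$ for each nonzero edge class. For $\beta$ close to $\hat\beta$, convexity of $\ell$ and (8) give
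$$
Q(\beta)-Q(\hat\beta)\ge(1-\alpha)\lambda\sum_{a\notin z}|\beta_a|\ge0 .
$$
Hence $\hat\beta$ is a local minimizer of $Q$.

*The iterates.* We use a contraction argument of the kind developed by Zhang (2013) and Fan et al. (2018). Fix $l$. Let $\omega_a$ be the weight of $|\beta_a|$ in (5), with $\omega_a=0$ for vertex classes. Put
$$
s'=s/c_1^2,\qquad I_l=\{a\notin z:|\beta^{(l)}_a|>\lambda\},\qquad f_l=|\omega_z|+\alpha\lambda|I_l|^{1/2}.
$$
We claim that if $|I_l|\le s'$, then (5) has a solution, and every solution satisfies
$$
|\beta^{(l+1)}-\hat\beta|\le f_l/c_1. \tag{9}
$$

Let $\mathcal C$ be the convex set of those $\delta$ for which the objective in (5) is no larger at $\hat\beta+\delta$ than at $\hat\beta$. Write $R(\delta)=\ell(\hat\beta+\delta)-\ell(\hat\beta)-\delta^T\nabla\ell(\hat\beta)$, which is nonnegative. Since $\omega_a=\lambda$ outside $z\cup I_l$, (8) shows that every $\delta\in\mathcal C$ satisfies
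$$
R(\delta)+\frac\lambda2\sum_{a\notin z\cup I_l}|\delta_a|\le f_l|\delta|.
$$
As $f_l\le2\lambda\sqrt{s'}$, it follows that $|\delta|_1\le6\sqrt{s'}|\delta|$.

Suppose in addition that $|\delta|_1\le\rho/2$. Because $|\hat\beta-\beta_0|_1\le\rho/2$, Lemma 3(a) gives $R(\delta)\ge c_1|\delta|^2$. Hence $|\delta|\le f_l/c_1$ and, using $\sqrt n\lambda\le t$,
$$
|\delta|_1\le12s\lambda/c_1^3<\rho/4 .
$$
Since $\mathcal C$ is convex and contains $0$, these bounds hold on all of $\mathcal C$. In particular $\hat\beta+\mathcal C$ is a compact subset of the domain, and the claim follows.

Initially $I_0$ is empty and $f_0\le\lambda\sqrt s$, so $|\beta^{(1)}-\hat\beta|\le\lambda\sqrt{s'}$. For $l\ge1$ we have $\lambda|I_l|^{1/2}\le|\beta^{(l)}-\hat\beta|$. For $a\in z$, the weight $\omega_a$ is nonzero only if $|\beta_a^{(l)}-\hat\beta_a|\ge\lambda/\alpha$. Therefore $f_l\le2\alpha|\beta^{(l)}-\hat\beta|$, and induction with (9) gives
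$$
|\beta^{(l)}-\hat\beta|\le2^{1-l}\lambda\sqrt{s'} .
$$
Once the right side is at most $\lambda$, the set $I_l$ is empty and $\omega_z=0$. Then $f_l=0$, and all later iterates equal $\hat\beta$. ∎

We turn to the limiting distribution.

**Theorem 2.** *Assume (C1)–(C4). For any nonrandom nonzero vectors $x\in\mathbb R^{z}$,*
$$
\frac{\sqrt n\,x^T(\hat\beta_z-\beta_{0z})}{(x^TH_{zz}^{-1}V_{zz}H_{zz}^{-1}x)^{1/2}}\to N(0,1)
$$
*in distribution. The eigenvalues of $H_{zz}^{-1}V_{zz}H_{zz}^{-1}$ lie in $[c,C]$.*

*Proof.* Let $b=H_{zz}^{-1}x$, and add $b/|b|$ to $\mathcal B$. Since $b^T\nabla\ell(\hat\beta)=0$, Lemma 3(b) gives
$$
\sqrt n\,x^T(\hat\beta_z-\beta_{0z})=-\sqrt n\,b^TS+o_p(|b|).
$$
Both assertions now follow from Lemmas 1 and 2. ∎

Thus $\hat\theta_E$ has asymptotic standard deviation of order $(n|E|)^{-1/2}$. If $\Gamma$ and $z$ were known, the Fisher information for $\beta_z$ would have entries $(n/2)\operatorname{tr}(A_a\Sigma A_{a'}\Sigma)$ and eigenvalues of order $n$. Not knowing them costs at most a constant factor in asymptotic variance.

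For a fixed model without $\Gamma$, the conditions hold whenever $\lambda\to0$ and $\sqrt n\lambda\to\infty$. We then recover both theorems of Gao and Massam (2012), up to a fixed rescaling of each penalized coordinate.

The matrix $V$ depends on $\Gamma$, but confidence intervals can be formed without estimating it. Split the rows into a fixed number $m\ge2$ of equal groups, each satisfying (C1)–(C4). The $m$ estimates are independent and have the same normal approximation. Hence the Student interval with $m-1$ degrees of freedom is asymptotically exact, as in Ibragimov and Müller (2010).

## 3. SHARPNESS OF THE CONDITIONS

Consider $M$ independent blocks of $d+2$ variables. The edges $\{1,2\}$ of all the blocks form a single class $E$. Every other pair within a block is an edge of $G_0$, and every vertex is free. Vertices 1 and 2 have nuisance degree $d$, so the notation agrees with Section 2.2. Here $L=s=1$ and $r=2M$. Theorems 1 and 2 apply as $M\to\infty$ for each fixed $n\ge d+1$, and give the rate $M^{-1/2}$.

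**Theorem 3.** *In this model let $1\le n\le d$ and $\vartheta_0\in[0,1/4]$. There is a sequence $x_M\to\infty$, with $x_M=o(\sqrt M)$, for which the following holds. For any tests of $\theta_E=\vartheta_0$ against $\theta_E=\vartheta_0+x_M/\sqrt M$, the sum of the two error probabilities, each maximized over those $\Gamma$ for which $\theta$ has eigenvalues in $[1/2,2]$, has lower limit at least one.*

Taking $\vartheta_0=0$ shows that no estimator has the selection property of Theorem 1 when $n\le d$. Nor is any estimator $\sqrt M$-consistent uniformly in $\Gamma$.

*Proof.* We use the completeness argument for semiparametric mixtures (see van der Vaart (1998), Chapter 25). Consider one block. Let $W=X^TX$, and let $W'$ be the collection of its entries other than $W_{12}=W_{21}$. For fixed $\theta_E$, the model is a full exponential family in the unrestricted entries of $\Gamma$, with sufficient statistic $W'$. Since $n\le d$, the columns indexed by $I=\{3,\dots,d+2\}$ span $\mathbb R^n$ almost surely. Hence
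$$
W_{12}=W_{1I}W_{II}^{+}W_{I2}
$$
is a function of $W'$, where $+$ denotes the Moore–Penrose inverse.

Let $\pi$ be the uniform law on an open box of matrices $\Gamma$ lying within operator distance $1/8$ of the identity. Work under the joint law in which $\Gamma\sim\pi$ and $\theta_E=\vartheta_0$. The score for $\theta_E$ is $\sigma=-W_{12}+E(W_{12}\mid\Gamma)$. The posterior law of $\Gamma$ depends only on $W'$. Therefore $E(\sigma\mid X)$ belongs to the space $\mathcal H$ of centred square-integrable functions of $W'$.

The functions $E(\psi(\Gamma)\mid X)$, with $\psi$ bounded and centred, are dense in $\mathcal H$. Indeed, if $f\in\mathcal H$ is orthogonal to all of them, then $E(f\mid\Gamma)=0$ for $\pi$-almost every $\Gamma$. Uniqueness of Laplace transforms then gives $f=0$. So for each $\epsilon>0$ we can choose a bounded centred $\psi$ with $\|E(\sigma+\psi\mid X)\|_2<\epsilon$.

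For small $u$, let $\mu_u$ be the law of the block when $\theta_E=\vartheta_0+u$ and $\Gamma$ has law $(1+u\psi)\pi$. Then $d\mu_u/d\mu_0=E(R_u\mid X)$, where
$$
R_u=(1+u\psi)\,e^{-uW_{12}}/E(e^{-uW_{12}}\mid\Gamma).
$$
The variable $|W_{12}|$ has an exponential moment bounded uniformly on the box. Hence $(R_u-1)/u\to\psi+\sigma$ in $L^2$, and $\chi^2(\mu_u,\mu_0)\le\epsilon^2u^2$ for small $u$.

For fixed $x$ and $u=x/\sqrt M$, the $\chi^2$ divergence of the $M$-fold products is thus eventually at most $e^{\epsilon^2x^2}-1$. These products are mixtures over the two hypotheses. Since $\epsilon$ is arbitrary, the minimax sum of errors tends to one for every fixed $x$. Letting $x=x_M$ grow slowly enough completes the proof. ∎

The next result shows that the original criterion does not suffice, even when $d=0$.

**Proposition 4.** *In the same model let $d=0$, $\Gamma=I$ and $\theta_E=\vartheta_0\in(0,1/2]$, and fix $n\ge1$. Apply the SCAD-penalized criterion of Gao and Massam (2012), with one class for each vertex and $\lambda\to0$. There is $\epsilon>0$ such that, with probability tending to one as $M\to\infty$, no local minimizer has $|\hat\theta_E-\vartheta_0|\le\epsilon$.*

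*Proof.* At $\theta_E=\vartheta$, one block contributes
$$
2\vartheta W_{12}+\frac12\sum_{(j,i)=(1,2),(2,1)}\big(-n\log\theta_{jj}+\theta_{jj}W_{jj}+\vartheta^2W_{ii}/\theta_{jj}\big).
$$
Put $R=(W_{11}W_{22})^{1/2}$. Stationarity in the diagonal gives $\theta_{jj}=(n+\sqrt{n^2+4\vartheta^2R^2})/(2W_{jj})$. The derivative in $\vartheta$ is then
$$
2\{W_{12}+R\,\phi(\vartheta R)\},\qquad \phi(\kappa)=\frac{2\kappa}{n+\sqrt{n^2+4\kappa^2}} .
$$
The function $\phi$ is increasing and satisfies $\phi^2+n\phi/\kappa=1$.

On the other hand, (3) gives $E(W_{12}\mid R)=-R\varphi_n'(\vartheta_0R)$. Bessel's equation reads $\varphi_n''=1-(\varphi_n')^2-(n-1)\varphi_n'/\kappa$. By (1), $\varphi_n'/\kappa$ is strictly decreasing, so $\varphi_n''<\varphi_n'/\kappa$. Therefore $(\varphi_n')^2+n\varphi_n'/\kappa>1$, which means that $\varphi_n'>\phi$ for $\kappa>0$.

The derivative thus has negative mean at $\vartheta_0$, and by continuity also at $\vartheta_0+\epsilon$ for some $\epsilon\in(0,\vartheta_0/2)$. By monotonicity and the law of large numbers, its sum over the blocks is negative throughout $[\vartheta_0-\epsilon,\vartheta_0+\epsilon]$ with probability tending to one. The penalty is eventually constant on this interval. ∎

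Finally, consider the signal strength and the requirement $\nu\to\infty$. Let $a$ be an edge class, and suppose that $I+\beta_aA_a$ has eigenvalues $1+x_i\in[1/K,K]$. The Kullback–Leibler divergence of this model from the model $\theta=I$ is
$$
\frac n2\sum_i\Big\{\log(1+x_i)-\frac{x_i}{1+x_i}\Big\}\le\frac K2\,n\beta_a^2\le\frac{K^3}2\,\frac{n\|T_a\|_F^2}{\|T_a\|^2}.
$$
Consistent detection of the class therefore requires both $\sqrt n|\beta_a|\to\infty$ and $n\|T_a\|_F^2/\|T_a\|^2\to\infty$. If there are $L\to\infty$ edge classes and (C3) holds, take $n\beta_a^2=K^{-1}\log L$. Fano's inequality then shows that the one nonzero class cannot be identified consistently. So the order of the signal strength in (C4) cannot be lowered.

## 4. APPLICATION

*A lattice with unequal variances.* Let the vertices form a two-dimensional discrete torus with $p$ sites, and colour each pair by its displacement up to sign. Then $L\le p$ and $r\ge p/2$. Let all $p$ conditional variances be unknown, and observe the field once, so that there are more parameters than data values. Assume (C1), and suppose that at most $p^{1/2-\epsilon}$ displacements have nonzero coefficients, each of size at least $C\sqrt{\log p/p}$. With $\lambda=C_0\sqrt{\log p}$, the penalized version of (4) finds exactly these displacements with probability tending to one. Their estimates are asymptotically normal at rate $p^{-1/2}$.

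If the $2p$ nearest-neighbour entries are also left arbitrary, then $d=4$. Five observations give the same conclusions for all the remaining displacements.

*Clustered networks.* If a class contains all edges between two clusters, then $\|T_a\|_F^2/\|T_a\|^2=2$. By Section 3, $n\to\infty$ is then necessary however large the clusters are. For a fixed number of clusters, and under (C1) and (C4), it is also sufficient. This remains true when every variable has its own conditional variance and $p$ grows arbitrarily fast.

## 5. CONCLUSION

The oracle property for RCON models does not require many observations, nor consistent estimation of the entries without symmetry. After conditioning, the role of the sample size passes to $\nu=nr$, and $n$ itself need only exceed the nuisance degree $d$. Over the class of models considered, no method can lower this threshold.

We have assumed bounded eigenvalues and a known nuisance graph of bounded degree. We do not claim that the dependence on $s$ in (C3) is optimal, and the variance is optimal only up to a constant factor. RCOR models with unrestricted scales are not covered, since those scales are not natural parameters.

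## APPENDIX

### A.1 Preliminary bounds

For $b\in\mathbb R^L$, write $B=A(b)$, $B^\circ=A^\circ(b)$ and $B_j=Be_j$. The matrices $A_a$ have disjoint supports and operator norms at most $r^{-1/2}$. Hence
$$
\|B\|_F=|b|,\qquad\|B^\circ\|\le|b|_1/\sqrt r,\qquad\max_j|B_j|\le|b|/\sqrt r. \tag{10}
$$
Sums and maxima involving $h_j$ run over $J$. For $j\in J$ we have $n/(\Delta+1)\le k_j\le n$.

At $\beta_0$, the $j$th term of $\ell$ depends on the data only through $\xi_j(U)=(U_j,Z_j,v_j(\beta_0))$, which is linear in $U$. Removing the diagonal and the $G_0$ entries from $\theta$ shows that $\|A^\circ(\beta_0)\|\le(\Delta+2)K$. Thus, for every $n\times p$ matrix $\dot U$,
$$
\sum_j|\xi_j(\dot U)|^2\le C\|\dot U\|_F^2. \tag{11}
$$

*Derivatives of the components.* Regard $h_j$ as a function of $(U_j,Z_j,\vartheta,v)$, with $\vartheta\in[1/(2K),2K]$ if $j$ is not free. Set it equal to zero where $g_j=0$. We claim that it is three times continuously differentiable, and that its derivatives, as multilinear forms, satisfy
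$$
\|D^ih_j\|\le C(1+|U_j|+\|Z_j\|_F+|v|)^C,\qquad i=1,2,3. \tag{12}
$$

To see this, put $G(x)=n^{-1}\varphi_{k_j}(n\sqrt x)$. By (1), $G(x)=n^{-1}\sum_i\log(1+a_ix)$ with $0<a_i\le16(n/k_j)^2$ and $n^{-1}\sum_ia_i=n/(2k_j)$. Hence $G(0)=0$, and each derivative of $G$ is bounded on $[0,\infty)$ uniformly in $n$.

For $x,x'\in\{U_j,v\}$, the quantity $g_j\langle x,P_jx'\rangle$ is a bordered Gram determinant. Both it and $g_j$ are fixed polynomials in the inner products of at most $\Delta+2$ vectors. Their derivatives therefore have polynomial bounds free of $n$. The nonlinear term for a free vertex is $G(\langle U_j,P_jU_j\rangle\langle v,P_jv\rangle)$. By the chain rule, each derivative of $h_j$ is bounded by a polynomial times $(1+g_j^{-C})e^{-1/g_j}$. This factor is bounded and vanishes faster than any power of $g_j$ as $g_j\to0$. The claim follows.

The same representation shows that $h_j$ is unchanged when $(U_j,Z_j,v)$ changes sign.

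*Tame families.* Call nonnegative random variables $(\Lambda_j)$ *tame* if $\max_j\|\Lambda_j\|_q\le Cq^C$ for all $q\ge2$. Sums and products of tame families are tame. Gaussian moment bounds show that $|\xi_j(U)|$ and $|Y_j(b)|/|B_j|$ are tame, with $0/0=0$.

For a tame family, let $\Lambda=\operatorname{diag}(\Lambda_j)$, with zeros outside $J$. If $|b|=1$ and $2\le q\le8t$, then
$$
\big\|\,\|B^\circ\Lambda\|\,\big\|_q\le t^C|b|_1/\sqrt r,\qquad\big\|\max_j\Lambda_j|Y_j(b)|\big\|_q\le t^C/\sqrt r. \tag{13}
$$
Indeed, let $m=\lceil t\rceil$ and $\Lambda_*=e\max_j\|\Lambda_j\|_{mq}\le t^C$. Then $\Lambda_j\le\Lambda_*\{1+(\Lambda_j/\Lambda_*)^m\}$. Consequently
$$
\|B^\circ\Lambda\|\le\Lambda_*(\|B^\circ\|+\Xi),\qquad\max_j\Lambda_j|B_j|\le\Lambda_*(\max_j|B_j|+\Xi),
$$
where $\Xi^2=\sum_j|B_j|^2(\Lambda_j/\Lambda_*)^{2m}$. Minkowski's inequality gives $\|\Xi\|_q\le e^{-m}\le1/r$. Now use (10), and apply the second bound to the tame family $\Lambda_j|Y_j(b)|/|B_j|$.

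From here on $\Lambda_j=C(1+|\xi_j(U)|)^C\ge1$. The constant is chosen so that $\Lambda_j$ bounds the derivatives in (12) whenever $|Y-Y_j(\beta_0)|\le1/(2K)$.

*Two Gaussian inequalities.* The covariance operator of $U$ has norm at most $K/n$. Let $F$ be a continuously differentiable map into a Euclidean space, with polynomially bounded derivative. The Maurey–Pisier inequality (Pisier (1986), Theorem 2.2) gives $\|F(U)-EF(U)\|_q\le(\pi/2)\|DF(U)U'\|_q$, where $U'$ is an independent copy of $U$. Integrating over $U'$ yields
$$
\|F-EF\|_q\le C\sqrt{q/n}\;\big\|\,\|DF\|_F\big\|_q,\qquad q\ge2. \tag{14}
$$

If $F$ is real-valued and twice continuously differentiable with finite fourth moment, Chatterjee (2009, Theorem 2.2) gives
$$
d_{TV}\big(F,N(EF,\operatorname{var}F)\big)\le\frac{2\sqrt5\,(K/n)^{3/2}\,\|\nabla F\|_4\,\big\|\,\|\nabla^2F\|\,\big\|_4}{\operatorname{var}F}. \tag{15}
$$

### A.2 Proof of Lemma 1

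Let $\mathcal F_j$ be generated by $U_{-j}$ and $(I-P_j)U_j$, together with $|P_jU_j|$ if $j$ is free. Put $\tau_j=(|P_jU_j|^2/2,P_jU_j)$. By (3), the gradient and Hessian of $h_j$ at $Y_j(\beta_0)$ are
$$
\nabla_Yh_j=w_j\{\tau_j-E(\tau_j\mid\mathcal F_j)\},\qquad\mathcal I_j:=\nabla_Y^2h_j=nw_j\operatorname{var}(\tau_j\mid\mathcal F_j).
$$
Both $w_j$ and $Y_j(b)$ are functions of $U_{-j}$, so $ES=0$. Also $b^THb\le\sum_jE\Lambda_j|Y_j(b)|^2\le C|b|^2$.

*Lower bound for $H$.* The variable $g_j$ is distributed as the determinant of a principal submatrix of $\Sigma$ times $\prod_{i=0}^{d_j-1}(\chi^2_{n-i}/n)$. The variable $|P_jU_j|^2$ is distributed as a number in $[1/K,K]$ times $\chi^2_{k_j}/n$. The laws of $\chi_k^2/k$, $k\ge1$, are tight in $(0,\infty)$. Hence the event
$$
\Omega_j=\{w_j\ge c,\ \ c\le|P_jU_j|\le C,\ \ |v_j(\beta_0)|\le C\}
$$
has probability at least $11/12$ for suitable constants. We show that on $\Omega_j$,
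$$
Y_j(b)^T\mathcal I_jY_j(b)\ge c\{B_{jj}^2+|P_jv_j(b)|^2\}. \tag{16}
$$

If $j$ is not free, the left side equals
$$
w_j\Big\{\frac{k_jB_{jj}^2}{2n\theta_{jj}^2}+\frac1{\theta_{jj}}\Big|P_jv_j(b)-\frac{B_{jj}}{\theta_{jj}}P_jv_j(\beta_0)\Big|^2\Big\},
$$
which gives (16).

If $j$ is free, then $B_{jj}=0$. Given $\mathcal F_j$, the direction of $P_jU_j$ has a von Mises–Fisher law in dimension $k=k_j$, with concentration $\kappa\le Ck$ on $\Omega_j$. It suffices to bound the eigenvalues of its covariance below by $c/k$. These eigenvalues are $\varphi_k''(\kappa)$ and, if $k\ge2$, $\varphi_k'(\kappa)/\kappa$. By (1),
$$
\varphi_k'(\kappa)/\kappa=\sum_i2/(\zeta_i^2+\kappa^2)\ge c/k .
$$
For $k=1$, we have $\varphi_1''=\cosh^{-2}\kappa\ge c$. For $k\ge2$, the coordinate $x$ along the mean direction has density proportional to $e^{\kappa x}(1-x^2)^{(k-3)/2}$. Integration by parts gives
$$
E\{(1-x^2)f'(x)\}=E[\{(k-1)x-\kappa(1-x^2)\}f(x)].
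$$
Taking $f=1$ and then $f=x-Ex$, we obtain
$$
(k-1)\varphi_k'/\kappa=E(1-x^2)=\operatorname{cov}\{(k-1)x+\kappa x^2,\,x\}\le(k-1+2\kappa)\varphi_k''.
$$
Thus $\varphi_k''\ge c/k$, and (16) holds.

The vector $B^\circ e_j$ vanishes at the $G_0$-neighbours of $j$. Regressing $v_j(b)$ on $Z_j$ therefore shows that $|P_jv_j(b)|^2$ has the law of $\sigma^2\chi^2_{k_j}/n$, with $\sigma^2\ge|B^\circ e_j|^2/K$. Its second moment is at most three times its squared mean. By the Cauchy–Schwarz inequality, $\Omega_j^c$ carries at most half of its mean. Taking expectations in (16) gives
$$
b^THb\ge c\sum_{j\in J}|B_j|^2\ge c|b|^2/2 .
$$
The last step uses (C2), which says that every coloured entry has an endpoint in $J$.

*Lower bound for $V$.* Let $\Psi=\operatorname{tr}(UBU^T)/2$. For each $j\in J$, the difference $\Psi-\langle\tau_j,Y_j(b)\rangle$ is $\mathcal F_j$-measurable. Consequently $\operatorname{cov}(b^TS,\Psi)=b^THb/n$. Moreover,
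$$
\operatorname{var}\Psi=\operatorname{tr}(B\Sigma B\Sigma)/(2n)\le K^2|b|^2/(2n).
$$
The Cauchy–Schwarz inequality gives $b^TVb\ge c|b|^2$. The upper bound for $V$ is obtained from (18) below. ∎

### A.3 Proof of Lemma 2

In the rest of the Appendix, $D$ and $\nabla F$ denote derivatives with respect to $U$. Let $|b|=1$, and consider a statistic
$$
F=\sum_j\langle\eta_j(U),Y_j(b)\rangle,\qquad\eta_j\in\mathbb R\times\mathbb R^n .
$$
Let $\bar\eta$ be the $n\times p$ matrix whose columns are the $\mathbb R^n$ parts of the $\eta_j$, with zero columns outside $J$. Then
$$
\nabla F=(D\eta)^*Y(b)+\bar\eta B^\circ . \tag{17}
$$
In all our uses $\bar\eta$ is odd in $U$, by the sign symmetry of $h_j$. Hence $E\bar\eta=0$.

Take $\eta_j=\nabla_Yh_j$ at $\beta_0$, so that $F=b^TS$. We have $|D\eta_j[\dot U]|\le\Lambda_j|\xi_j(\dot U)|$. By (11), $D\eta$ is a map of norm at most $C$ followed by multiplication of the $j$th component by $\Lambda_j$. It follows that
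$$
|(D\eta)^*Y(b)|^2\le C\sum_j\Lambda_j^2|Y_j(b)|^2,\qquad\|D(\bar\eta B^\circ)\|_F^2\le Cn\sum_j\Lambda_j^2|B_j|^2 .
$$
Both sums have expectation at most $C$. Applying (14) with $q=2$ to $\bar\eta B^\circ$, and using (17), we obtain
$$
E|\nabla F|^2\le C. \tag{18}
$$
No sparsity has been used so far. By (14), $b^TVb\le C$ for every unit vector $b$, which completes Lemma 1.

Next,
$$
D^2F[\dot U,\dot U]=2\langle D\bar\eta[\dot U],\dot UB^\circ\rangle+\sum_j\langle D^2\eta_j[\dot U,\dot U],Y_j(b)\rangle .
$$
By (11) and (12), $\|\nabla^2F\|\le C\|B^\circ\Lambda\|+C\max_j\Lambda_j|Y_j(b)|$. If $b$ has at most $s+1$ nonzero coordinates, (13) gives
$$
\big\|\,\|\nabla^2F\|\,\big\|_q\le t^C\sqrt{s/r},\qquad2\le q\le4t .
$$

We now iterate (14), as in Adamczak and Wolff (2015). The gradient of $(1+|\nabla F|^2)^{1/2}$ has norm at most $\|\nabla^2F\|$. Thus (14), (18) and (C3) give
$$
\|\nabla F\|_q\le C+t^C\sqrt{s/\nu}\le C .
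$$
A further application of (14) gives $\|\sqrt nF\|_q\le C\sqrt q$. Finally, $\operatorname{var}F\ge c/n$ by Lemma 1. The right side of (15) is therefore at most $t^C\sqrt{s/\nu}$, which tends to zero. ∎

### A.4 Proof of Lemma 3

Let $|b|=1$ and $q=4t$. Take $\eta_j=\mathcal I_jY_j(e_a)$ in (17), so that $F=b^T\nabla^2\ell(\beta_0)e_a$. By (11) and (12),
$$
\|D\eta\|\le\|A^\circ(e_a)\Lambda\|+C\max_j\Lambda_j|Y_j(e_a)| .
$$
By (13), the $L^{2q}$ norm of this bound is at most $t^C/\sqrt r$.

We also have $\|Y(b)\|_{2q}\le C\sqrt q$ and $\|D(\bar\eta B^\circ)\|_F\le\sqrt n\,\|D\eta\|$. Apply Hölder's inequality to the first term of (17), and (14) to the second. This gives $\|\nabla F\|_q\le t^C/\sqrt r$. By (14),
$$
\|F-EF\|_q\le t^C/\sqrt\nu .
$$
The same argument applies with $\mathcal I_j$ replaced by the identity.

Let $\mathcal B'=\mathcal B\cup\{e_1,\dots,e_L\}$. Use (13), Markov's inequality and a union bound. With probability at least $1-CL^2e^{-4t}$, the following hold for all $b\in\mathcal B'$ and all $a$:
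$$
|b^T\{\nabla^2\ell(\beta_0)-H\}e_a|\le t^C/\sqrt\nu,\qquad\max_j\Lambda_j|Y_j(b)|\le t^C/\sqrt r. \tag{19}
$$
On the same event, the entrywise bounds for the identity case give, for every $x\in\mathbb R^L$,
$$
\sum_j|Y_j(x)|^2\le C|x|^2+t^C\nu^{-1/2}|x|_1^2. \tag{20}
$$

If $|\delta|_1\le\rho$, then (19) and linearity give
$$
\max_j\Lambda_j|Y_j(\delta)|\le\rho\,t^C/\sqrt r\le st^{C}/\sqrt\nu\to0 .
$$
In particular, the segment from $\beta_0$ to $\beta_0+\delta$ lies in the domain of $\ell$, and $\Lambda_j$ bounds the third derivative of $h_j$ along it. Hence, for every $x$,
$$
|x^T\{\nabla^2\ell(\beta_0+\delta)-\nabla^2\ell(\beta_0)\}x|\le st^C\nu^{-1/2}\sum_j|Y_j(x)|^2 .
$$
By Lemma 1 and (19), $x^T\nabla^2\ell(\beta_0)x\ge c|x|^2-t^C\nu^{-1/2}|x|_1^2$. Together with (20), these bounds prove (a).

For (b), we have $|\delta|_1\le\sqrt s|\delta|\le st/\sqrt n$. Then (20) gives $\sum_j|Y_j(\delta)|^2\le Cst^2/n$. By Taylor's formula and (19),
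$$
|b^T\{\nabla\ell(\beta_0+\delta)-S-H\delta\}|\le\frac{t^C}{\sqrt\nu}|\delta|_1+\frac{t^C}{\sqrt r}\sum_j|Y_j(\delta)|^2\le\frac{st^{C}}{\sqrt{n\nu}} .
$$
None of the exponents above depends on $\gamma$. Choosing $\gamma$ larger than all of them proves both parts with $\varepsilon=st^\gamma/\sqrt\nu$. ∎
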